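# A Sharp Error Floor for Gradient Descent-Ascent in Generative Adversarial Networks with ReLU and Laplace Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent-ascent (GDA) for a generative adversarial network (GAN) is known to converge locally at a geometric rate when the discriminator has a smooth kernel, a model motivated by wide neural networks. However, the neural tangent kernel of a ReLU network has a cusp on the diagonal, as does the Laplace kernel. We show that the geometric rates fail for such kernels, and we determine what replaces them. In every dimension, constant learning rates leave an error floor. In one dimension we find its sharp value for alternating updates with many generated points, and it does not depend on the learning rate of the discriminator. The same lower bound holds for simultaneous updates with small learning rates and arbitrarily weak noise. Large families of trajectories attain the floor. On them the GAN learns a uniform distribution in place of each true point, and the generator update approaches the doubling map, however small the generator learning rate is.

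## I. Introduction

Most convergence guarantees for GANs come from linearizing the training dynamics. Becker, Pandit, Rangan and Fletcher [1] carry this out exactly for point masses and a kernel discriminator. Their generated points converge geometrically to a nearby true point whenever it has more mass than they do and the learning rates are small. They interpret the discriminator as a wide network, through the neural tangent kernel (NTK) [6], and the kernel width as a proxy for depth.

This analysis needs the kernel to have finite curvature on the diagonal. The ReLU NTK instead has a cusp there, like the Laplace kernel [7], [8]. One might hope that the assumption is only technical. The discriminator averages over all past positions of the generated points, which smooths their cusps, and the optimal discriminator vanishes when the two distributions agree.

We show that the assumption is essential. In one dimension, the cusps left by the generated points stretch the generated distribution at every step, while the cusp at the true point folds it. Folding can at most double a density. This limits how concentrated the generated points can become.

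### A. Prior Work on Kernel GANs and Main Contributions

The local analyses [1]–[5] require smooth dynamics, and the differentiability theorem for NTK discriminators in [9] assumes smooth activations. Flows of the maximum mean discrepancy (MMD) with cusped kernels are studied in [10]–[12], where self-repulsion is known to spread point masses. Those works use an optimal discriminator and mainly concern continuous time. The non-convergent GDA example in [13] is still locally convergent, and the chaos in [14], [15] comes from large steps on smooth losses.

When the true mass exceeds the generated mass, a floor proportional to the excess is the familiar oscillation of a subgradient method. Our contributions concern the part of the floor that survives when the masses agree.

- Theorem 1 gives a floor in every dimension, for ReLU NTKs of every depth.
- Theorem 2, the main result, gives a one-dimensional floor that depends on neither the true mass nor the learning rate of the discriminator.
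- Theorem 3 shows that its constant is optimal and identifies the limiting distribution and update map.

To our knowledge these results are new, even for MMD gradient descent, which is a special case. The proofs borrow the entropy balance for non-invertible maps [17], the viewpoint of mean-field coupled maps [18], and averaging for self-interacting processes [19]. The added ingredient is a free energy that accounts for the memory of the discriminator.

## II. Model

### A. Target and Generated Distributions

We use the isolated points model of [1], [2], in which neighborhoods of different true points do not interact. Fix one bounded neighborhood $V\subset\mathbb R^d$. It contains a true point $x_*$ of mass $p$ and $N$ generated points $\tilde x_1,\dots,\tilde x_N$, each of mass $\tilde p$. We follow a trajectory for as long as it stays in $V$. If the target has a single point, no isolation assumption is needed. Put

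$$\Delta=p-N\tilde p,\qquad \beta=\frac{p}{N\tilde p}.$$

### B. Training Dynamics of Gradient Descent Ascent

Let $K$ be the kernel, $\lambda>0$ the regularization, and $\eta_d,\eta_g>0$ the learning rates. Throughout,

$$h=\lambda\eta_d\in(0,1],\qquad q=1-h.$$

Starting from $f^0=0$, the updates are

$$f^{t+1}=qf^t+\eta_d\Big(pK(\cdot,x_*)-\tilde p\sum_kK(\cdot,\tilde x_k^t)\Big),\tag{1a}$$

$$\tilde x_j^{t+1}=\tilde x_j^t+\eta_g\tilde p\,\nabla f^{t+a}(\tilde x_j^t).\tag{1b}$$

They are *simultaneous* if $a=0$ and *alternating* if $a=1$. Both occur in [1]: its Theorem 1 treats the first, while the recursion in its Lemma 1 is the second. Alternating updates with $h=1$ are gradient descent on the squared MMD.

We measure the error by

$$R_t=\max_j|\tilde x_j^t-x_*|,\qquad R_\infty=\limsup_{t\to\infty}R_t.$$

A trajectory is *generic* if $x_*,\tilde x_1^t,\dots,\tilde x_N^t$ are distinct at each time $t$.

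**Notation:** We write $u(x)=x/|x|$ with $u(0)=0$, so $u=\operatorname{sgn}$ when $d=1$. The gradient of $K$ in its first argument is $\nabla_1K$. The distribution function of a measure $\pi$ on $\mathbb R$ is $G_\pi$, and its image under a map $T$ is $T_\#\pi$. We identify a measure with its density when it has one.

## III. Error Floor around True Samples

### A. Assumptions on the kernel function

We replace the smoothness assumption of [1] by

$$\nabla_1K(x,y)=b-\frac1\sigma\,Mu\big(M(x-y)\big)+e(x,y).\tag{2}$$

Here $b\in\mathbb R^d$, the matrix $M\succeq I$ is symmetric, and $M=1$ when $d=1$. We call $\sigma>0$ the *kernel width*. The remainder $e$ is bounded on $V\times V$, and

$$\omega(r):=\sigma\sup\{|e(x,y)|:\ x,y\in V,\ |x-x_*|\le r,\ |y-x_*|\le r\}$$

tends to $0$ as $r\to0$. On the diagonal, $\nabla_1K$ is the symmetric derivative. There are three main examples.

- The triangular kernel $(1-|x-y|/\sigma)_+$ on $\mathbb R$ has $b=0$, and $\omega(r)=0$ for $r<\sigma/2$. It has compact support, so well-separated true points are exactly isolated.
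- The Laplace kernel $e^{-|x-y|/\sigma}$ has $b=0$, $M=I$ and $\omega(r)\le2r/\sigma$.
- The NTK of a ReLU network with $L\ge1$ hidden layers and input $(x,1)$ satisfies (2) at every $x_*$, with $\sigma=2\pi/(L(L+1))$ and $b=(L+1)x_*$. See Appendix A.

**Remark 1 (Genericity).** For the triangular kernel, $\tilde x_j^t-\tilde x_j^0$ takes finitely many values for each $t$. Hence almost every initialization is generic, and for even $N$ so is almost every symmetric one. For the Laplace kernel on $\mathbb R$, genericity holds for almost every pair of an initialization and a rate $\eta_g$. Indeed, once the finitely many signs up to time $t$ are fixed, the positions are entire functions of this pair that reduce to the initial positions at $\eta_g=0$.

### B. Rescaled dynamics

The length that governs our results is

$$\ell=\frac{2\eta_gN\tilde p^2}{\lambda\sigma}.\tag{3}$$

Define the rescaled points, their distribution, and the memory of the discriminator by

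$$z_j^t=\frac{\tilde x_j^t-x_*}{\ell},\qquad \nu_t=\frac1N\sum_j\delta_{z_j^t},\qquad \pi_t=q\pi_{t-1}+h\nu_t,$$

with $\pi_{-1}=0$. The mass of $\pi_t$ is $1-q^{t+1}$.

**Lemma 1 (Rescaled dynamics).** The generator update is $z_j^{t+1}=\Psi_t(z_j^t)$, where

$$\Psi_t(z)=z+\frac12\int\Big[Mu(M(z-y))-\beta Mu(Mz)+(\beta-1)\sigma b\Big]\,d\pi_{t-1+a}(y)+E_t(z).\tag{4}$$

If $|\ell z|\le r$ and $R_s\le r$ for $t-k\le s\le t$, then

$$|E_t(z)|\le\tfrac{1+\beta}2\,\omega(r)+Cq^k.\tag{5}$$

The constant $C$ depends only on $K$, $V$ and $\beta$. The last term is absent if $k=t$.

When $d=1$, the limiting form of (4) for a probability density $\pi$ is

$$T_\pi(z)=z+G_\pi(z)-\tfrac12-\tfrac\beta2\operatorname{sgn}z+\tfrac12(\beta-1)\sigma b.\tag{6}$$

This map has two increasing branches, each of slope $1+\pi$.

### C. Main results

We begin with a bound that holds in every dimension.

**Theorem 1.** Let $\Delta\ge0$ and put

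$$\gamma=(\beta-1)(1-\sigma|b|)+a\,h\Big(1-\frac1{\sqrt2}\Big).$$

Every generic trajectory satisfies

$$R_\infty\ge\frac\ell4\big(\gamma-(1+\beta)\,\omega(r)\big)\qquad\text{for all }r>R_\infty.$$

In particular, if $\gamma>0$, no generic trajectory converges to $x_*$.

For the Laplace kernel, $\gamma>0$ whenever $\Delta>0$, which is where [1] guarantees geometric convergence for smooth kernels. For alternating updates with $\Delta=0$, we have $\gamma>0$ for every kernel satisfying (2).

When $\Delta=0$, however, this bound vanishes with $h$. It leaves open the possibility that a slow discriminator averages the floor away. The next theorem excludes this.

**Theorem 2 (Error floor).** Let $d=1$. Fix the kernel, any $\beta>0$, and any $w\in(0,1)$.

(a) For every $h\in(0,1]$ there are $N_0$, $k_0$ and $\ell_0>0$ with the following property. If $N\ge N_0$ and $\ell\le\ell_0$, then no generic alternating trajectory satisfies $R_t\le w\ell/2$ at $k_0$ consecutive times. In particular,

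$$R_\infty\ge w\,\frac{\eta_gN\tilde p^2}{\lambda\sigma}.$$

(b) Add a noise term $\ell\xi_j^t$ to (1b), where the $\xi_j^t$ are independent with a common bounded, compactly supported density $\chi$. For every $\epsilon>0$ there are $h_0,\ell_0,\tau_0>0$ with the following property. Let $h\le h_0$ and $\ell\le\ell_0$, and take any $N\ge1$ and either update order. Then, on any given window of at least $\tau_0/h$ consecutive times, the probability that $R_t\le w\ell/2$ throughout is at most $\epsilon$.

In (a), the condition on $\ell$ is automatic if $N\to\infty$ with the hyperparameters and the generated mass fixed. In (b), the support of $\chi$ may be arbitrarily small, and the floor does not depend on it.

The restriction $w<1$ cannot be relaxed beyond $w=1$, as the following result shows.

**Theorem 3 (Sharpness and limiting dynamics).** Let $d=1$, $\Delta=0$, $h\in(0,1]$ and $\epsilon>0$. There is $N_0$ such that the following holds for $N\ge N_0$. Suppose that

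$$r\ge2\ell,\qquad \omega(r)\le\frac h{4N},\qquad [x_*-r,x_*+r]\subset V.\tag{7}$$

Consider a generic alternating trajectory with $R_0\le r$. Assume that either

- $h=1$, or
- $K$ depends only on $|x-y|$ and the initial configuration is symmetric about $x_*$.

Then, for all sufficiently large $t$:

1. $|R_t-\ell/2|\le\epsilon\ell$.
2. $\sup_z|G_{\nu_t}(z)-G_{\mathsf U}(z)|\le\epsilon$, where $\mathsf U$ is the uniform distribution on $[-\frac12,\frac12]$.
3. $\sup_{|z|\le1/2}\big|\Psi_t(z)-(2z-\tfrac12\operatorname{sgn}z)\big|\le\epsilon$.

In the coordinate $z+\frac12$, the map in item 3 is the doubling map modulo one. It contains no hyperparameter. Reducing $\eta_g$ shrinks the interval on which it acts but leaves the map unchanged.

For the triangular kernel, the first two conditions in (7) hold for any $r\in[2\ell,\sigma/2)$. For the Laplace kernel they hold with $r=\sigma h/(8N)$ whenever $\eta_g\le h\lambda\sigma^2/(32p^2)$.

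**Remark 2 (Higher dimensions).** For the product Laplace kernel $e^{-\|x-y\|_1/\sigma}$ on $\mathbb R^d$, each coordinate obeys the one-dimensional recursion (4). The bound (5) holds with $\omega(r)\le2dr/\sigma$ and distances in the maximum norm. The proofs of Theorems 2 and 3 therefore apply coordinate by coordinate, with genericity required in each coordinate.

Theorems 1 and 2 do not cover noiseless simultaneous updates with $\Delta=0$. There we have a weaker bound.

**Proposition 1.** Take the triangular kernel with $\Delta=0$, $h<1$ and $\max(R_0,\ell)<\sigma/2$. Every generic simultaneous trajectory has $R_\infty\ge hq\ell/(4N)$.

The proofs are in Appendices B–E.

### D. Selecting the step size

For smooth kernels and $\Delta>0$, the rates of [1] give accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. With a cusp, no constant generator learning rate comes close.

**Corollary 1.** Take the triangular or Laplace kernel on $\mathbb R$. Fix $\beta\ge1$, $h$ and $w\in(0,1)$. For all large $N$ and small $\varepsilon$, and for every $\eta_g$, a generic alternating trajectory with $R_\infty\le\varepsilon$ needs at least

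$$\frac{w\,(R_0-\varepsilon)}{(1+\beta)\,\varepsilon}$$

steps to reach $R_t\le\varepsilon$.

*Proof.* For small $\varepsilon$, Theorem 1 forces $\ell\le\ell_0$. Theorem 2(a) then gives $\ell\le2\varepsilon/w$. Since $|\nabla_1K|\le1/\sigma$, each step has length at most $(1+\beta)\ell/2$. ∎

## IV. Error Floor and Kernel Width

In [1], narrowing the kernel improves the local rate until it saturates at $1-\lambda\eta_d$. Under (2), narrowing the kernel raises the floor in proportion to $1/\sigma$. For the ReLU NTK, normalized as in Appendix A,

$$\ell=\frac{\eta_gN\tilde p^2\,L(L+1)}{\pi\lambda},$$

so the floor grows quadratically with depth.

### A. Diminishing learning rate

The lower bounds concern constant learning rates, as does [1]. When $\Delta>0$, the geometric schedule from subgradient methods [16] restores convergence of the generated points. The resulting rate does not involve $\lambda\eta_d$.

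**Proposition 2.** Let $\Delta>0$, $b=0$ and $M=I$. Suppose that $R_0\le r$, that the ball of radius $r$ about $x_*$ lies in $V$, and that $\rho:=1-\Delta/(2p)+\omega(r)<1$. Then alternating updates with

$$\eta_g^t=\frac{\lambda\sigma r\rho^t}{2\tilde pp\,(1-q^{t+1})}$$

satisfy $R_t\le r\rho^t$ for all $t$.

*Proof.* Suppose $R_s\le r\rho^s$ for $s\le t$, and put $r_t=r\rho^t$. By (1) and (2), the step of a generated point $x$ has three parts. The true point contributes $-\frac{r_t}2u(x-x_*)$. The cusps of the generated points contribute a vector of length at most $r_t/(2\beta)$. The remainder has length at most $r_t\omega(r)$. The new distance to $x_*$ is therefore at most

$$\Big||x-x_*|-\frac{r_t}2\Big|+\frac{r_t}{2\beta}+r_t\omega(r)\le\Big(\frac12+\frac1{2\beta}+\omega(r)\Big)r_t=\rho r_t.\qquad∎$$

## V. Conclusion

The local rates of [1] do not extend to wide ReLU discriminators or to the Laplace kernel. In one dimension, a large generated population trained by alternating updates cannot remain concentrated within a radius appreciably below $\ell/2$. This radius is attained by a uniform distribution that moves under the doubling map.

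Several cases remain open. For the Euclidean cusp with $d\ge2$ and $\Delta=0$, our bound carries a factor $h$. The uniform limit is not proved for asymmetric initializations with $h<1$. The sharp constant is unknown for $\Delta>0$ and for noiseless simultaneous updates. Finally, the thresholds in Theorems 2 and 3 come from compactness and are not explicit.

## References

[1] E. Becker, P. Pandit, S. Rangan, A. K. Fletcher. Local convergence of gradient descent-ascent for training generative adversarial networks. arXiv:2305.08277, 2023.

[2] E. Becker, P. Pandit, S. Rangan, A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. NeurIPS, 2022.

[3] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[4] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.

[5] G. Wang, L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

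[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[7] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[8] A. Geifman et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.

[9] J.-Y. Franceschi et al. A neural tangent kernel perspective of GANs. ICML, 2022.

[10] J. Hertrich, M. Gräf, R. Beinert, G. Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. J. Math. Anal. Appl., 2024.

[11] R. Duong, V. Stein, R. Beinert, J. Hertrich, G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. Preprint, 2024.

[12] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

[13] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

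[14] L. Kong, M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. NeurIPS, 2020.

[15] S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

[16] J.-L. Goffin. On convergence rates of subgradient optimization methods. Math. Programming, 1977.

[17] D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys., 1996.

[18] G. Keller. An ergodic theoretic approach to mean field coupled maps. In *Fractal Geometry and Stochastics II*, 2000.

[19] M. Benaïm, M. Ledoux, O. Raimond. Self-interacting diffusions. Probab. Theory Related Fields, 2002.

## Appendix

### A. The ReLU neural tangent kernel

Let $\bar x=(x,1)$, and let $\theta$ be the angle between $\bar x$ and $\bar y$. The NTK with $L$ hidden layers is $K(x,y)=|\bar x||\bar y|\,\Theta_L(\theta)$, where $\theta_0=\theta$, $\Theta_0=\cos\theta$, and [6], [7]

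$$\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}\pi,\qquad \Theta_l=\Big(1-\frac{\theta_{l-1}}\pi\Big)\Theta_{l-1}+\cos\theta_l.$$

The first relation says that $\sin^2(\theta_l/2)$ equals $\theta_{l-1}^2/4$ times an analytic function with value $1$ at $0$. So $\theta_l=\theta+O(\theta^2)$ is smooth for small $\theta\ge0$. The second relation gives $\Theta_l(0)=l+1$ and $\Theta_l'(0)=\Theta_{l-1}'(0)-l/\pi$. Hence $\Theta_L'(0)=-L(L+1)/(2\pi)$.

In the coordinates $x$, the spherical metric is $M_x^2/|\bar x|^4$, where

$$M_x=\big(|\bar x|^2I-xx^{\mathsf T}\big)^{1/2}\succeq I.$$

Its geodesics are straight lines, so $\nabla_x\theta=|\bar x|^{-2}M_xu(M_x(x-y))$. The product rule now gives (2), with $M=M_{x_*}$ and the stated $b$ and $\sigma$. For $d=1$ we have $M_x=1$.

### B. Proof of Lemma 1 and Theorem 1

Summing (1a) gives

$$f^{t+1}=\frac{N\tilde p}\lambda\int\big[\beta K(\cdot,x_*)-K(\cdot,x_*+\ell y)\big]\,d\pi_t(y).$$

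Insert this into (1b) and use (2) and (3). We obtain (4), with $x=x_*+\ell z$ and

$$E_t(z)=\frac\sigma2\int\big[\beta e(x,x_*)-e(x,x_*+\ell y)\big]\,d\pi_{t-1+a}(y).$$

The times before $t-k$ have total weight at most $q^k$, which gives (5). This proves Lemma 1.

For Theorem 1, fix $t$ and put

$$n_j=u(Mz_j^t),\qquad u_{jk}=u\big(M(z_j^t-z_k^t)\big),\qquad v_j=\int\big[u(M(z_j^t-y))-\beta n_j\big]\,d\pi_{t-1+a}(y).$$

By genericity the $n_j$ are unit vectors. The measure $\pi_{t-1+a}$ is the sum of $ah\nu_t$ and a nonnegative measure of mass at most $1-ah$, and its total mass tends to $1$. Thus, as $t\to\infty$,

$$|Mv_j|\ge|v_j|\ge-n_j\cdot v_j\ge\beta-1+ah-\frac{ah}N\sum_kn_j\cdot u_{jk}-o(1).$$

Since $u_{jk}=-u_{kj}$,

$$\frac1{N^2}\sum_{j,k}n_j\cdot u_{jk}=\frac1{2N^2}\sum_{j,k}(n_j-n_k)\cdot u_{jk}\le\frac12\Big(\frac1{N^2}\sum_{j,k}|n_j-n_k|^2\Big)^{1/2}\le\frac1{\sqrt2}.$$

For $r>R_\infty$, equations (4) and (5) therefore give

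$$\frac1N\sum_j|\tilde x_j^{t+1}-\tilde x_j^t|\ge\frac\ell2\big(\gamma-(1+\beta)\omega(r)\big)-o(1).$$

The left side is at most $2R_\infty+o(1)$, which proves the bound. If $R_\infty=0$, letting $r\to0$ gives $\gamma\le0$. ∎

### C. Proof of Theorem 2

From now on $d=1$. For bounded, compactly supported probability densities, define

$$H(\nu)=\int\nu\log\nu,\qquad D(\pi)=\int\pi\log(1+\pi),\qquad \Phi(\pi)=\int\big[(1+\pi)\log(1+\pi)-\pi\big].$$

We have $\Phi\ge0$. For densities supported in an interval of length $w$, Jensen's inequality gives

$$H(\nu)\ge-\log w,\qquad D(\pi)\ge\log(1+1/w).\tag{8}$$

**Lemma 2 (Stretching and folding).** For bounded, compactly supported probability densities $\nu$ and $\pi$,

$$H\big((T_\pi)_\#\nu\big)\le H(\nu)-\int\nu\log(1+\pi)+\log2.$$

*Proof.* On each half-line, $T_\pi$ is increasing and bi-Lipschitz, with derivative $1+\pi$ almost everywhere. Let $\rho_+$ and $\rho_-$ be the images of the restrictions of $\nu$ to the two half-lines. Then

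$$\rho_\pm(T_\pi z)=\frac{\nu(z)}{1+\pi(z)}\qquad\text{for almost every }z\text{ with }\pm z>0.\tag{9}$$

Changing variables gives $\sum_\pm\int\rho_\pm\log\rho_\pm=H(\nu)-\int\nu\log(1+\pi)$. Now integrate the convexity inequality

$$(\rho_++\rho_-)\log(\rho_++\rho_-)\le\rho_+\log\rho_++\rho_-\log\rho_-+(\rho_++\rho_-)\log2.\qquad∎$$

A *complete orbit in $[-B,B]$* is a sequence $(\nu_t)_{t\in\mathbb Z}$ of probability densities on $[-B,B]$, bounded by $2/h$, such that

$$\nu_{t+1}=(T_{\pi_t})_\#\nu_t,\qquad \pi_t=h\sum_{k\ge0}q^k\nu_{t-k}.$$

**Lemma 3 (Limit of many points).** Fix $h$ and $\beta$. Take a sequence of generic alternating trajectories with $N\to\infty$, and shift the time of the $n$th one by $t_n\to\infty$. Suppose that, for each fixed shifted time $t\in\mathbb Z$,

$$\limsup_n\max_j|z_j^t|\le B,\qquad \max_j|E_t(z_j^t)|\to0.$$

Then along a subsequence every $\nu_t$ converges weakly, and the limits form a complete orbit in $[-B,B]$.

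*Proof.* A diagonal argument gives weak limits of all the $\nu_t$. The $\pi_t$ then converge to the corresponding geometric averages.

Fix $t$ and let $\varepsilon_n=\max_j|E_t(z_j^t)|$. Take two generated points on the same side of $0$ whose ranks differ by $k$. The points are distinct and $\pi_t\ge h\nu_t$. Hence the function $\frac12\int\operatorname{sgn}(z-y)\,d\pi_t(y)$ increases by at least $hk/N$ between them. By (4), their images are at least $hk/N-2\varepsilon_n$ apart.

An interval of length $s$ therefore contains at most $2+2N(s+2\varepsilon_n)/h$ points at time $t+1$. So every limit $\nu_t$, and hence every limit $\pi_t$, has a density bounded by $2/h$.

The limiting distribution functions are continuous, so the distribution functions converge uniformly. It follows that $\Psi_t$ approaches the limiting map $T_{\pi_t}$ uniformly over the generated points. That map is continuous except at $0$, where the limit $\nu_t$ has no mass. We may therefore pass to the limit in $\nu_{t+1}=(\Psi_t)_\#\nu_t$. ∎

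**Lemma 4 (Free energy).** There is no complete orbit in $[-w/2,w/2]$ with $w<1$. A complete orbit in $[-\frac12,\frac12]$ has $\nu_t=\mathsf U$ for all $t$.

*Proof.* We have $\nu_t=\pi_t+\frac qh(\pi_t-\pi_{t-1})$. The integrand of $\Phi$ is convex, with derivative $\log(1+\pi)$. Hence

$$\int\nu_t\log(1+\pi_t)\ge D(\pi_t)+\frac qh\big(\Phi(\pi_t)-\Phi(\pi_{t-1})\big).$$

Define the free energy

$$\mathcal F_t=H(\nu_t)+\frac qh\,\Phi(\pi_{t-1}).$$

By Lemma 2,

$$\mathcal F_{t+1}\le\mathcal F_t+\log2-D(\pi_t).\tag{10}$$

The sequence $\mathcal F_t$ is bounded, by (8) and the bound on the densities. If $w<1$, then (8) and (10) make it decrease by at least $\log(1+1/w)-\log2>0$ at each step. This is impossible.

Now let $w=1$. The function $s\log(1+s)$ is strongly convex on $[0,2/h]$, so for some $c>0$,

$$D(\pi_t)-\log2\ge c\,\|\pi_t-\mathsf U\|_{L^2}^2.\tag{11}$$

By (10), the right side is summable over $t\in\mathbb Z$. Thus $\pi_t\to\mathsf U$ in $L^2$ as $t\to\pm\infty$, and the same holds for $\nu_t=(\pi_t-q\pi_{t-1})/h$. Since the densities are uniformly bounded, $\mathcal F_t$ has the same limit at both ends. It is nonincreasing, so it is constant. Then (10) and (11) give $\pi_t=\mathsf U$, and hence $\nu_t=\mathsf U$, for all $t$. ∎

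**Proof of part (a).** Suppose the claim fails. Then there are trajectories with $N\to\infty$ and $\ell\to0$ that satisfy $\max_j|z_j^t|\le w/2$ on windows whose lengths tend to infinity. Shift time to the middle of each window. By (5), with $r=w\ell/2$, the errors tend to zero at each fixed time. Lemma 3 gives a complete orbit in $[-w/2,w/2]$, contradicting Lemma 4. ∎

**Proof of part (b).** Suppose the claim fails. Then there are systems with $h\to0$ and $\ell\to0$, and windows whose lengths multiplied by $h$ tend to infinity, on which $\max_j|z_j^t|\le w/2$ with probability greater than $\epsilon$. Shift time to the middle of each window.

*Step 1: choosing realizations.* For $\phi\in C_c(\mathbb R)$, put $P\phi(y)=\int\phi(y+\xi)\chi(\xi)\,d\xi$. For rational $\tau_1<\tau_2$, consider

$$h\sum_{\tau_1\le ht<\tau_2}\Big(\int\phi\,d\nu_{t+1}-\int P\phi\circ\Psi_t\,d\nu_t\Big),\tag{12}$$

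where terms after an exit from $V$ are set to zero. The summands are martingale differences bounded by $2\|\phi\|_\infty$. So (12) has mean zero and variance $O(h)$, uniformly in $N$.

Apply Chebyshev's inequality to a slowly growing finite list of triples $(\phi,\tau_1,\tau_2)$, with $\phi$ taken from a countable set that is dense in the supremum norm. Since confinement has probability greater than $\epsilon$, we can choose one confined realization of each system so that (12) tends to zero for all these triples. By density it tends to zero for every $\phi\in C_c(\mathbb R)$.

*Step 2: passing to the limit.* Along a subsequence, the occupation measures $h\sum_t\delta_{ht}\otimes\nu_t$ converge on bounded time intervals to a measure $d\tau\otimes\nu_\tau$. Each $\nu_\tau$ is a probability measure on $[-w/2,w/2]$. Since $|P\phi|\le\|\chi\|_\infty\|\phi\|_{L^1}$, the vanishing of (12) shows that $\nu_\tau$ has a density bounded by $\|\chi\|_\infty$ for almost every $\tau$.

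For either update order, the memory at time $\lfloor\tau/h\rfloor$ converges weakly to

$$\pi_\tau=\int_0^\infty e^{-s}\nu_{\tau-s}\,ds,$$

which obeys the same density bound. The distribution functions of the memory therefore converge uniformly in $z$. They change by at most $h$ per step, so the convergence is also locally uniform in $\tau$.

By (4) and (5), $\Psi_{\lfloor\tau/h\rfloor}$ converges to $T_{\pi_\tau}$ in the same sense on $[-w/2,w/2]$. The limit is jointly continuous in $(\tau,z)$ off the null set $\{z=0\}$. Passing to the limit in (12) gives

$$\nu_\tau=\chi*(T_{\pi_\tau})_\#\nu_\tau\qquad\text{for almost every }\tau.$$

*Step 3: the contradiction.* By Jensen's inequality, convolution with $\chi$ does not increase $H$. Lemma 2 therefore yields $\int\nu_\tau\log(1+\pi_\tau)\le\log2$. Using $\partial_\tau\pi_\tau=\nu_\tau-\pi_\tau$ and (8), we find that the Lipschitz function $\tau\mapsto\Phi(\pi_\tau)$ satisfies

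$$\frac d{d\tau}\Phi(\pi_\tau)=\int(\nu_\tau-\pi_\tau)\log(1+\pi_\tau)\le\log2-\log(1+1/w)<0$$

for almost every $\tau\in\mathbb R$. This contradicts $\Phi\ge0$. ∎

### D. Proof of Theorem 3

Here $\beta=1$. We first classify the complete orbits for $h=1$, with no symmetry assumption.

**Lemma 5.** If $h=\beta=1$, every complete orbit in a bounded interval has $\nu_t=\mathsf U$ for all $t$.

*Proof.* Now $\pi_t=\nu_t$. Let $S=\sup_t\|\nu_t\|_\infty$, which is finite. By (9), $S\le2S/(1+S)$, so $S\le1$.

Take a density $\nu\le1$ on the given interval. Put $G=G_\nu$, $c=G(0)$ and $Q(\nu)=\int z^2\,d\nu$. The map $T_\nu$ equals $z+G$ for $z<0$ and $z-(1-G)$ for $z>0$. Integration by parts gives

$$\int_{-\infty}^0(2zG+G^2)\,dG=-\int_{-\infty}^0G^2\,dz+\frac{c^3}3.$$

Combining this with the corresponding identity on $z>0$, we get $Q(\nu)-Q((T_\nu)_\#\nu)=J(\nu)$, where

$$J(\nu)=\int_{-\infty}^0\big[G^2-(c+z)_+^2\big]\,dz+\int_0^\infty\big[(1-G)^2-(1-c-z)_+^2\big]\,dz.$$

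Both integrands are nonnegative because $G$ is $1$-Lipschitz. Moreover, $J(\nu)=0$ only if $\nu$ is uniform on $[-c,1-c]$.

Thus $Q(\nu_t)$ is bounded and nonincreasing, and $J(\nu_t)\to0$ as $t\to-\infty$. Let $\nu$ be a weak limit of $\nu_t$ along a sequence of times tending to $-\infty$. On densities bounded by $1$, weak convergence implies uniform convergence of distribution functions. So $J$ and the map $\nu\mapsto(T_\nu)_\#\nu$ are continuous, and $J$ vanishes at both $\nu$ and its image.

Hence $\nu$ is uniform on $[-c,1-c]$, and its image has density

$$\tfrac12\mathbf 1_{[-c,c]}+\tfrac12\mathbf 1_{[c-1,1-c]}.$$

This is uniform on an interval of length one only if $c=\frac12$. So $\nu=\mathsf U$, and by monotonicity $Q(\nu_t)\le Q(\mathsf U)$ for all $t$. But $\mathsf U$ is the unique minimizer of $Q$ among probability densities bounded by $1$. ∎

**Confinement.** Say that $y$ is *beyond* $z\ne0$ if it has the same sign and $|y|>|z|$. For $\beta=1$, equation (4) reads

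$$\Psi_t(z)=z-W_t(z)\operatorname{sgn}z+E_t(z),\tag{13}$$

where $W_t(z)$ is the $\pi_{t-1+a}$-mass beyond $z$ plus half the mass at $z$.

Let $m_t$ be the larger of $\pi_t((0,\infty))$ and $\pi_t((-\infty,0))$. For alternating updates, each generated point carries mass at least $h/N$ in $\pi_t$. Hence

$$\frac h{2N}\le W_t(z_j^t)\le m_t.$$

As long as all points have stayed within $r$ of $x_*$, conditions (5) and (7) give $|E_t|\le h/(4N)$. A step then has one of two effects:

- If the point keeps its sign, $|z_j^t|$ decreases by at least $h/(4N)$.
- If the point changes sign, it lands within $m_t+h/(4N)\le2$ of the origin.

Since $r\ge2\ell$, induction shows that the points stay within $r$ forever. Each point changes sign infinitely often, so

$$\frac{R_\infty}\ell\le\limsup_{t\to\infty}m_t+\frac h{4N}.\tag{14}$$

We always have $m_t\le1$. In the symmetric case the updates preserve the symmetry, so $m_t\le\frac12$.

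**The limit.** Suppose item 2 fails for some $\epsilon$, at arbitrarily late times, along trajectories with $N\to\infty$. In the $n$th trajectory choose a failure time $t_n\geq n$ so late that $R_t/\ell\le R_\infty/\ell+1/n$ for all $t\ge t_n-n$.

By (14) and Lemma 3, we obtain a complete orbit in $[-1,1]$. In the symmetric case it lies in $[-\frac12,\frac12]$. This orbit is identically $\mathsf U$, by Lemma 5 if $h=1$ and by Lemma 4 in the symmetric case. So $G_{\nu_{t_n}}\to G_{\mathsf U}$ uniformly along a subsequence, a contradiction. This proves item 2 for every $\epsilon$.

Apply item 2 with $\epsilon/4$, and take $N$ so large that $h/(4N)\le\epsilon/4$. Averaging over time gives $\sup|G_{\pi_t}-G_{\mathsf U}|\le\epsilon/4+o(1)$ as $t\to\infty$, and the same bound holds for left limits. Item 3 now follows from (4) and (5).

We also get $\limsup m_t\le\frac12+\epsilon/4$, so (14) gives the upper bound in item 1. The lower bound follows from item 2, because $G_{\nu_t}(R_t/\ell)=1$. ∎

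### E. Proof of Proposition 1

By induction the points stay within $\max(R_0,\ell)$ of $x_*$, and (13) holds with $E_t=0$. Suppose that $R_\infty<hq\ell/(4N)$. Then there is $t_0\ge2$ such that every rescaled step from time $t_0$ on is shorter than $hq/(2N)$.

Each position occupied at time $t-1$ or $t-2$ has weight at least $hq/N$ in $\pi_{t-1}$. So for $t\ge t_0$, none of these positions is at or beyond $z_j^t$.

If $z_j^{t-1}$ and $z_j^t$ had the same sign, (13) would put $z_j^{t-1}$ at or beyond $z_j^t$. Hence every point changes sign at every step. It follows that $z_j^t$ is beyond $z_j^{t-2}$ for $t>t_0$.

By induction in steps of two, no position occupied at the times $t_0-1,\dots,t-1$ is at or beyond $z_j^t$. Therefore $W_t(z_j^t)\le q^{t-t_0}\to0$. On the other hand, a change of sign requires

$$W_t(z_j^t)\ge|z_j^t|\ge\min\big(|z_j^{t_0}|,|z_j^{t_0+1}|\big)>0.$$

This is a contradiction. ∎
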